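# Three half-lives: Identifying transcription dynamics from the steady state of a finite, non-resonant regulator network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feedback and delay among regulators are often considered invisible in steady-state expression data. We study unobserved regulators that follow a finite irreducible Markov chain and drive the transcription of regulatees that do not feed back. Suppose that the mRNA half-lives are known, and that every switch affecting transcription changes genes with at least three distinct half-lives. Suppose also that the model is *non-resonant*, an explicit condition that any given network meets for almost all half-lives. We prove that, among such models, the steady-state distribution of single-cell mRNA counts determines the law of the entire time course of transcription rates. The number of hidden states is unrestricted. Two half-lives do not suffice, and without non-resonance no fixed number does. If distinct states have distinct transcription rate vectors, two suffice and one does not. For Boolean networks with bounded indegree, bounded rates and two known, well-separated marker genes per regulator, we learn all rates to fixed accuracy from a number of cells logarithmic in the number of genes.

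**Keywords:** gene regulation; feedback; hidden regulators; identifiability; single-cell data.

## INTRODUCTION

A central aim of expression profiling is to learn which regulators are active and how they act. The Minreg method of Pe'er *et al.* (2002) approached this aim through a structural assumption: a few regulators control many genes, so each regulator can be studied through its set of regulatees. Its authors identified two obstacles. A regulator such as Tor1 may change its activity without changing its expression. A delayed inhibitor such as SST2 may be co-expressed with the pathway that it inhibits, and so be mistaken for an activator. For cases of the second kind, they expressed the belief that steady-state profiles cannot reveal the regulatory logic.

Here we show that, for single-cell profiles, the same structural assumption offers a way past both obstacles. An mRNA count is a noisy average of past transcription, over a window set by the half-life of the mRNA. Regulatees with different half-lives therefore record different averages of one history. Joly-Smith *et al.* (2021) used this idea to derive covariance inequalities that detect feedback and oscillation. They also observed that infinitely many reporters would determine the autocorrelation of the upstream signal. We ask how many half-lives are needed to determine its *whole law*.

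For non-resonant finite-state regulators, the answer is exactly three per switch (Theorems 1 and 2). This holds with any number of silent regulators and intermediate steps. In this class, a steady-state distribution settles every question that an unlimited live recording of the transcription rates could settle. One of our lower bounds also refutes an identifiability conjecture of Lippitt *et al.* (2021).

We then turn to network inference. First, if the states of a Boolean network have distinct transcription rate vectors, two half-lives per switch determine its wiring and feedback signs (Corollary 1). Second, under a geometric condition on the rates, the half-lives are themselves determined up to the unit of time (Theorem 3). Finally, for sparse Boolean networks with bounded rates and known markers, we give an algorithm that never enumerates the network's states (Theorem 4).

## REGULATION MODEL

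### Hidden regulators and their regulatees

The joint state of the regulators is a stationary Markov chain $Z(t)$, $t\in\mathbb R$, on a finite set $S$, with irreducible generator $Q$. It is not observed. It may contain feedback loops, post-translational states and multi-step delays.

There are $n$ regulatees. In state $z$, gene $i$ is transcribed at rate $b_i(z)\ge0$, and each of its transcripts decays at rate $\lambda_i>0$. Regulatees do not influence $Z$. Given the path of $Z$, the counts $X_i$ at time 0 are thus independent Poisson variables with means
$$Y_i=\int_{-\infty}^0e^{\lambda_it}\,b_i(Z(t))\,dt .$$
We call the law of $X=(X_1,\dots,X_n)$ the *snapshot law*, and the law of the process $b(Z(t))$ the *path law*. The laws of $X$ and $Y$ determine each other, since $\mathbb E\prod_i(1+\theta_i)^{X_i}=\mathbb Ee^{\theta\cdot Y}$.

Write $\Lambda=\operatorname{diag}(\lambda_i)$, $D=\sum_i\lambda_i\theta_i\,\partial/\partial\theta_i$ and $\Theta=\operatorname{diag}(\theta\cdot b(z))_{z\in S}$. Define the row vector $v(\theta)$ by $v_z(\theta)=\mathbb E[e^{\theta\cdot Y};Z(0)=z]$. By stationarity,
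$$v_z(e^{s\Lambda}\theta)=\mathbb E\Big[\exp\int_{-\infty}^s(e^{t\Lambda}\theta)\cdot b(Z(t))\,dt;\ Z(s)=z\Big].$$
Differentiating at $s=0$ gives the standard equation (compare Herbach, 2019)
$$Dv=v(Q+\Theta).\tag{1}$$

### Constraining the switches

We call a value $\beta\in\mathbb R^n$ of $b$ a *level*. Let $Q_\beta$ be the principal submatrix of $Q$ on the states with level $\beta$. Transitions within a level are silent. The *multiplicity* $\mu$ of a model is the largest number of states that share a level.

DEFINITION 1. *A **switch** is a pair of distinct levels $(\beta,\gamma)$ joined by a transition of positive rate. Its **width** is the number of distinct values of $\lambda_i$ among the genes with $\beta_i\ne\gamma_i$.*

Large width is our version of the assumption that a regulator has many regulatees.

DEFINITION 2. *Let $\Gamma$ be the set of integer combinations of the differences $\lambda_i-\lambda_j$. The **resonance number** $\nu$ is the largest number of distinct eigenvalues of one matrix $Q_\beta$ that lie in one coset of $\Gamma$ in $\mathbb C$. A model is **non-resonant** if $\nu=1$.*

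Repeated eigenvalues are allowed, and always $\nu\le\mu$. For fixed $Q$ and $b$, resonance requires an integer combination of the $\lambda_i$ to equal one of finitely many nonzero numbers. It therefore occurs only for $\lambda$ in a countable union of hyperplanes.

### The identification problem

PROBLEM 1. *Two models have the same snapshot law. Their state sets, generators and transcription rates are unknown. How wide must their switches be to force the same path law?*

## IDENTIFYING THE DYNAMICS

We mark the quantities of the second model with primes.

THEOREM 1. *Suppose that two models have the same decay rates and the same snapshot law. If every switch of each model has width at least*
$$\min(\nu+\nu'+1,\ \mu+\mu'),$$
*then they have the same path law. In particular, width three suffices if both are non-resonant, and width two suffices if $b$ and $b'$ are injective.*

Equality of the snapshot laws generates linear relations between $v$ and $v'$, with polynomial coefficients. We study the limit of this space of relations for large $\theta$. The limit must respect a switch $(\beta,\gamma)$ whenever the flow $e^{s\Lambda}\theta$ meets the hyperplane $\theta\cdot\beta=\theta\cdot\gamma$. A wide switch allows several such crossings, and together they force the space to be constant. We encode the space by an exterior product, a classical device for linear differential systems (van der Put and Singer, 2003). The proof occupies the next three subsections.

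### The space of relations

We join the two models. Let $V=\mathbb C^{S\sqcup S'}$. For this proof, let $Q$ and $\Theta$ denote the block diagonal matrices of the pair, and let $v$ denote $(v,-v')$. Then (1) still holds, and $v\mathbf 1=0$, where $\mathbf 1$ is the all-ones vector. Let $\Pi_\beta$ project onto the states, in either model, with level $\beta$.

Let $K=\mathbb C(\theta_1,\dots,\theta_n)$. For $c\in V\otimes K$, put $\nabla c=Dc+(Q+\Theta)c$. By (1), $D(vc)=v\nabla c$, so $v\nabla^j\mathbf 1=0$ for all $j\ge0$. Let $\mathcal R$ be the $K$-span of the vectors $\nabla^j\mathbf 1$, and let $r$ be its dimension. By the product rule, $\mathcal R$ is stable under $\nabla$.

Let $U^*$ be the smallest subspace of $V$ that contains $\mathbf 1$ and is invariant under $Q$ and all $\Pi_\beta$. Clearly $\mathcal R\subseteq U^*\otimes K$. It suffices to prove
$$\dim U^*\le r.\tag{2}$$
Indeed, (2) gives $\mathcal R=U^*\otimes K$. For every $u\in U^*$ we then have $v(\theta)u=0$ outside the zero set of a nonzero polynomial, and hence at $\theta=0$ by continuity. Take
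$$u=\Pi_{\beta_0}e^{t_1Q}\Pi_{\beta_1}\cdots e^{t_lQ}\Pi_{\beta_l}\mathbf 1\in U^*.$$
Then $v(0)u$ is the difference between the two models' probabilities of showing levels $\beta_0,\dots,\beta_l$ at times separated by $t_1,\dots,t_l$. So the path laws agree.

### The limiting space

Matrices act on $\bigwedge^rV$ by the Leibniz rule: $B(u_1\wedge\dots\wedge u_r)=\sum_ju_1\wedge\dots\wedge Bu_j\wedge\dots\wedge u_r$. We use two facts about $\xi=u_1\wedge\dots\wedge u_r\neq0$ and its $r$-dimensional space $W=\{w:w\wedge\xi=0\}$.

* **(F1)** If $B\xi\in\mathbb C\xi$, then $BW\subseteq W$. This follows by applying $B$ to $w\wedge\xi=0$.
* **(F2)** If $V$ is graded by an abelian group, then $\xi$ is homogeneous exactly when $W$ is a graded subspace. In one direction, $W$ is the kernel of a homogeneous map. In the other, choose a homogeneous basis of $W$.

Let $\omega$ be the exterior product of a basis of $\mathcal R$, scaled so that its coordinates are polynomials with no common factor. Stability of $\mathcal R$ gives
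$$D\omega+(Q+\Theta)\omega=g\omega$$
for some $g\in K$. The denominator of $g$ divides every coordinate of $\omega$, so $g$ is a polynomial. Since $D$ does not raise degrees, $g=g_0+g_1$ with $g_0$ constant and $g_1$ a linear form.

Let $\omega_0$ be the homogeneous part of $\omega$ of highest degree, and $\omega_1$ the part of degree one less. Comparing degrees gives
$$\Theta\omega_0=g_1\omega_0,\qquad D\omega_0+Q\omega_0+(\Theta-g_1)\omega_1=g_0\omega_0.\tag{3}$$
The Plücker relations are homogeneous, so they pass from $\omega$ to $\omega_0$. On the dense open set $\Omega=\{\theta\in\mathbb R^n:\omega_0(\theta)\ne0\}$, the vector $\omega_0(\theta)$ therefore defines an $r$-dimensional space $W(\theta)\subseteq V$.

Define the *type* of an exterior product of coordinate vectors as the list $(r_\beta)$ of the numbers of its factors at each level. If $\theta\in\Omega$ and the numbers $\theta\cdot\beta$ are distinct, each $\Pi_\beta$ is a polynomial in $\Theta$. It then preserves $W(\theta)$, by (3) and (F1), so $\omega_0(\theta)$ has a single type by (F2). The components of $\omega_0$ are polynomials, so only one type $(r_\beta)$ occurs in $\omega_0$ at all. Hence $g_1=\sum_\beta r_\beta\,\theta\cdot\beta$.

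Write $Q_0=\sum_\beta\Pi_\beta Q\Pi_\beta$, and $Q_{\beta\gamma}=\Pi_\beta Q\Pi_\gamma$ for $\beta\ne\gamma$. The matrix $Q_0$ preserves types, whereas $Q_{\beta\gamma}$ moves one factor from level $\gamma$ to level $\beta$. Separating types in (3) yields
$$D\omega_0+Q_0\omega_0=g_0\omega_0,\tag{4}$$
$$Q_{\beta\gamma}\omega_0=-\big(\theta\cdot(\beta-\gamma)\big)\,\omega_1^{\beta\gamma},\tag{5}$$
where $\omega_1^{\beta\gamma}$ is the corresponding component of $\omega_1$.

Let $Q_0=A+N$ be the Jordan decomposition, with $A$ diagonalizable and $N$ nilpotent. Both commute with the $\Pi_\beta$, and they induce the Jordan decomposition of $Q_0$ on $\bigwedge^rV$. Expand $\omega_0=\sum_\alpha\theta^\alpha\xi_\alpha$ in monomials. By (4), $Q_0\xi_\alpha=(g_0-\alpha\cdot\lambda)\xi_\alpha$. Therefore
$$N\xi_\alpha=0,\qquad A\xi_\alpha=(g_0-\alpha\cdot\lambda)\xi_\alpha.$$

We draw three conclusions. First, $N$ preserves every $W(\theta)$. Second, $\omega_0(e^{s\Lambda}\theta)=e^{sg_0}e^{-sA}\omega_0(\theta)$. So the flow preserves $\Omega$, and
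$$W(e^{s\Lambda}\theta)=e^{-sA}W(\theta).\tag{6}$$
Third, the exponents $\alpha$ have the same total degree, so the numbers $\alpha\cdot\lambda$ are congruent modulo $\Gamma$. For a coset $\kappa\in\mathbb C/\Gamma$, let $V_{\beta,\kappa}$ be the sum of the eigenspaces of $A$ in $\Pi_\beta V$ with eigenvalues in $\kappa$. Apply (F2) to the gradings by type and by coset. It shows that every $W(\theta)$ is invariant under the projections onto the spaces $V_{\beta,\kappa}$.

### Crossing the switches

Put $U=\bigcap_{\theta\in\Omega}W(\theta)$. Since $\mathbf 1\wedge\omega=0$, also $\mathbf 1\wedge\omega_0=0$, so $\mathbf 1\in U$. By the three conclusions above, $U$ is invariant under all $\Pi_\beta$, under $N$ and under all $e^{sA}$. It is thus invariant under $Q_0$. We now show that it is invariant under each nonzero $Q_{\beta\gamma}$. Such a pair $(\beta,\gamma)$ is a switch of one of the models.

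Fix $u\in U$, and let $c$ be the component of $Q_{\beta\gamma}u$ in some $V_{\beta,\kappa}$. By (5), (F1) and the third conclusion,
$$c\in W(\theta)\quad\text{whenever }\theta\in\Omega\text{ and }\theta\cdot(\beta-\gamma)=0.\tag{7}$$
Let $E$ be the span in $V/U$ of the vectors $e^{sA}c$, $s\in\mathbb R$, and let $p=\dim E$. The diagonalizable map $A$ has at most $\nu+\nu'$ eigenvalues on $V_{\beta,\kappa}$, so $p\le\nu+\nu'$. Also $p\le\mu+\mu'-1$, because $\Pi_\beta V$ has dimension at most $\mu+\mu'$ and contains the nonzero vector $\Pi_\beta\mathbf 1\in U$. The switch therefore has width at least $p+1$.

Suppose that $c\notin U$, so $p\ge1$. Choose $s_1,\dots,s_p$ such that the vectors $e^{s_jA}c$ form a basis of $E$. They remain a basis when the $s_j$ are perturbed slightly. Consider
$$f_\theta(s)=\sum_i\theta_i(\beta_i-\gamma_i)e^{\lambda_is}.$$
Pick $p+1$ genes changed by the switch that have distinct decay rates. Some nonzero real $\theta^*$ supported on these genes satisfies $f_{\theta^*}(s_j)=0$ for all $j$. By Rolle's theorem, a nonzero combination of $p+1$ real exponentials has at most $p$ real zeros, counted with multiplicity. These zeros are therefore simple.

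It follows that, for every $\theta$ near $\theta^*$, the function $f_\theta$ has zeros $s_j'$ near $s_j$. If also $\theta\in\Omega$, then (6) and (7) give $e^{s_j'A}c\in W(\theta)$ for all $j$. These vectors span $E$ modulo $U$, and $U\subseteq W(\theta)$, so $c\in W(\theta)$. The polynomial $c\wedge\omega_0$ thus vanishes on a nonempty open set, and hence identically. This means $c\in U$, a contradiction.

So $U$ contains $\mathbf 1$ and is invariant under $Q$ and all $\Pi_\beta$. Hence $U^*\subseteq U\subseteq W(\theta)$. This proves (2) and Theorem 1. ∎

## HOW MANY HALF-LIVES ARE NEEDED

Both special cases of Theorem 1 are sharp, and its dependence on resonance is unavoidable.

THEOREM 2. *In each of the following settings, there are two models with the same decay rates, the same snapshot law and different path laws.*

*(a) There is one gene, each model has three states, and $b$ and $b'$ are injective.*

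*(b) There are $n$ genes with any prescribed distinct decay rates, and every switch has width $n$.*

*(c) There are two genes, every switch has width two, and both models are non-resonant.*

### One half-life

Take $\lambda=1$. Suppose that all off-diagonal entries of $Q$ equal 1. Then the weights $w_z=\int_{-\infty}^0e^t\,1[Z(t)=z]\,dt$ are uniformly distributed on the simplex; this is a case of the Dirichlet law in Herbach (2019).

Let $S=\{0,1,2\}$ and $b(z)=b'(z)=z$, and set
$$Q=\begin{pmatrix}-2&1&1\\1&-2&1\\1&1&-2\end{pmatrix},\qquad Q'=\begin{pmatrix}-2&2&0\\1&-2&1\\0&2&-2\end{pmatrix}.$$
Under $Q$, the variable $Y=w_1+2w_2$ has density $1-|y-1|$ on $[0,2]$. The chain $Q'$ is the sum of two independent on/off chains with unit rates. So $Y'$ is a sum of two independent uniform variables on $[0,1]$, and has the same density. This proves (a).

Lippitt *et al.* (2021, Section 3.2) conjectured that the stationary count of one gene identifies any irreducible generator when the transcription rates are strictly ordered. This pair is a counterexample.

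### An invisible perturbation

For (b) we may assume that $n$ is even, by adding a gene and later discarding it. All genes are transcribed at rate 1 when the system is on, and at rate 0 when it is off. The system runs through independent cycles of $n+4$ sojourns $\tau_0,\dots,\tau_{n+3}$, alternately on and off.

A stretch of path acts on $Y$ by an affine map, which we call its *summary*. The summary determines the duration of the stretch. For the middle stretch $\tau_1,\dots,\tau_{n+2}$, use the coordinates $t_j=\tau_{j+1}+\dots+\tau_{n+2}$, $0\le j\le n+1$. Its summary is a function of $t_0$ and of
$$H_i=\sum_{j=1}^{n+1}(-1)^je^{-\lambda_it_j},\qquad i=1,\dots,n.$$
Fix $a>0$ and $l\in\{0,1\}$, and define
$$\psi=e^{-la\tau_1}\prod_{j=1}^{n+2}\big(e^{-2a\tau_j}-e^{-3a\tau_j}\big),\qquad\varphi=\det\frac{\partial(\psi,H_1,\dots,H_n)}{\partial(t_1,\dots,t_{n+1})}.$$
For fixed $t_0$, the function $\psi$ vanishes on the boundary of the simplex $t_0>t_1>\dots>t_{n+1}>0$. For every smooth $f$, Stokes' theorem on this simplex gives
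$$\int\varphi\,f(H)\,dt_1\cdots dt_{n+1}=\int d\big(\psi f(H)\,dH_1\wedge\dots\wedge dH_n\big)=0.$$
Thus the signed density $\varphi$ has zero image under the summary map.

Changing $l$ from 0 to 1 changes $\varphi/\psi$ by a nonzero multiple of $\det(e^{-\lambda_it_j})_{i\le n,\,2\le j\le n+1}$. This determinant is nonzero inside the simplex, by the bound on zeros used above. We can therefore choose $l$ so that $\varphi\not\equiv0$.

Let $\chi(\tau)=2e^{-2a\tau}-3e^{-3a\tau}$, which has integral zero on $(0,\infty)$. Put $\Phi=\chi(\tau_0)\,\varphi\,\chi(\tau_{n+3})$.

### Realizing the perturbation

The function $\Phi$ is a finite combination of terms $\prod_je^{-\kappa_j\tau_j}$ with all $\kappa_j>a$. Divide these terms into two groups, and write $\Phi=\Phi_1-\Phi_2$ accordingly. For a large constant $C$, let the cycle density $f_i$ of model $i$ be proportional to $\Phi_i+C\prod_je^{-a\tau_j}$. The normalizing constants agree, since $\int\Phi=0$. Each negative term can be absorbed using
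$$\prod_je^{-a\tau_j}-\prod_je^{-\kappa_j\tau_j}=\sum_j\Big(\prod_{h<j}e^{-\kappa_h\tau_h}\Big)\big(e^{-a\tau_j}-e^{-\kappa_j\tau_j}\big)\prod_{h>j}e^{-a\tau_h}.$$
The middle factor is proportional to the density of two consecutive exponential stages with rates $a$ and $\kappa_j$. So $f_i$ is a finite mixture of sequences of exponential stages. Choosing a mixture component at the start of each cycle defines a finite irreducible chain. Its matrices $Q_\beta$ are triangular, and their eigenvalues are the negatives of the stage rates.

*The snapshot laws agree.* In the stationary process, $Y$ is a function of the summaries of the completed cycles and of the elapsed part of the current cycle. These summaries are independent. The summary of a complete cycle has the same law in both models, by the property of $\varphi$. In particular, the mean cycle length $\bar\tau$ is the same. A bounded function $F$ of the summary of the elapsed part has expectation
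$$\frac1{\bar\tau}\sum_{j=0}^{n+3}\int f_i(\tau)\int_0^{\tau_j}F(\tau_0,\dots,\tau_{j-1},u)\,du\,d\tau.$$
The terms with $j<n+3$ agree in the two models because $\int\chi=0$. The last term depends on the middle stretch only through its summary, so it agrees too.

*The path laws differ.* The path law determines the long-run distribution of $n+4$ consecutive sojourns beginning with an on period. This distribution is an average over starting positions in the cycle. A window that does not start at position 0 omits $\tau_0$ from one cycle and $\tau_{n+3}$ from the next, so it has the same law in both models. At position 0, the densities differ by a nonzero multiple of $\Phi$. This proves (b).

For (c), take $n=2$, with $a,\lambda_1,\lambda_2$ linearly independent over $\mathbb Q$. Each term of the determinant attaches $\lambda_1$ and $\lambda_2$ to two different times $t_j$. Put a term in group $i$ if $\lambda_i$ is attached to the larger time. All stage rates of model $i$ then lie in $a\mathbb Z+\{0,\lambda_i,\lambda_1+\lambda_2\}$. No two distinct numbers in this set are congruent modulo $\Gamma=(\lambda_1-\lambda_2)\mathbb Z$. Both models are therefore non-resonant. ∎

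## RECOVERING THE NETWORK

### Regulatory logic

A *Boolean network* is a model on $S=\{0,1\}^k$ in which regulators flip one at a time, with regulator $j$ flipping at rate $q_j(z)>0$.

COROLLARY 1. *Fix the decay rates. Among Boolean networks with injective $b$ and switches of width at least two, the snapshot law determines $k$ and all the functions $q_j$ and $b_i$, up to renaming regulators and exchanging the labels on and off of individual regulators.*

*Proof.* By Theorem 1, the path laws of two such networks agree. Since $b$ and $b'$ are injective, matching states by level gives a bijection that preserves all transition rates. It is an isomorphism of hypercube graphs, so it only permutes and complements coordinates. ∎

These relabellings preserve the sign of every feedback loop. One known activated target per regulator fixes the labels, and with them the signs of individual arcs.

As an example, take two regulators, with rate 1 for each flip out of 00 and 11, and rate 2 for each flip out of 10 and 01. They activate each other. Now triple the rates along the cycle $00\to10\to11\to01\to00$. The first regulator still activates the second, but the second now inhibits the first, as SST2 inhibits the mating pathway. In both networks, 00 and 11 have probability $1/3$ each, and the other states have probability $1/6$ each. Even exact steady-state measurements of the regulators cannot separate the two networks. The counts of their regulatees do separate them, under the conditions of Corollary 1.

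### Unknown half-lives

Let $P$ be the convex hull of the levels. We call a model *linked* if $P$ is not a Cartesian product $P_I\times P_J$ for any division of the genes into two nonempty sets.

THEOREM 3. *If a linked model has the same snapshot law as any other model, then $\lambda'=c\lambda$ for some $c>0$.*

Dividing $Q'$, $b'$ and $\lambda'$ by $c$ changes neither the snapshot law nor the widths, multiplicity or resonance number. For linked models, Theorem 1 and Corollary 1 therefore hold with unknown decay rates, up to the unit of time.

*Proof.* Let $h(\theta)=\max_z\theta\cdot b(z)$, and let $H(\theta)$ be the essential supremum of $\theta\cdot Y$. The Lipschitz function $H$ is common to both models. On a bounded interval, an irreducible chain has positive probability of following a given step function outside an arbitrarily small set of times. Hence
$$H(\theta)=\int_{-\infty}^0h(e^{t\Lambda}\theta)\,dt.$$
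So $DH=h$ as distributions, and likewise $D'H=h'$. Since $D$ and $D'$ commute, $D'h=Dh'$ almost everywhere.

On an open set where $h=\theta\cdot\beta$ and $h'=\theta\cdot\beta'$, this identity says $\beta'=\Delta\beta$, with $\Delta=\Lambda'\Lambda^{-1}$. By continuity, $h'(\theta)=\theta\cdot\Delta\beta$ throughout the normal cone of each vertex $\beta$ of $P$. For adjacent vertices $\beta$ and $\gamma$, the intersection of their normal cones spans $(\beta-\gamma)^\perp$. Thus $\beta-\gamma$ is an eigenvector of $\Delta$.

Suppose that $\Delta$ is not scalar. Let $I=\{i:\Delta_{ii}=\Delta_{11}\}$, and let $J$ be its complement. Every edge direction of $P$ is supported in $I$ or in $J$. Given $\theta=\theta_I+\theta_J$, take a vertex that maximizes $\theta$. No edge leaving it increases $\theta_I$ or $\theta_J$, so it maximizes both. Hence $h(\theta)=h(\theta_I)+h(\theta_J)$, and $P$ is a product. This contradicts the hypothesis. ∎

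## LEARNING ALGORITHM

We now consider finitely many cells and a Boolean network whose $2^k$ states are too many to list. We write the transcription rates as $Gb_i$, where $G\ge1$ is a known expression scale. Thus $X_i$ has conditional mean $GY_i$. For known constants $d$ and $L\ge1$, we assume the following.

* Each $q_j$ takes values in $[1/L,L]$, and depends on $z_j$ and at most $d$ other regulators.
* Each $b_i$ takes values in $[0,L]$, and depends on at most $d$ regulators.
* The decay rates are known and lie in $[1/L,L]$.
* Each regulator $j$ has two known *marker* genes, whose decay rates differ by at least $1/L$. For a marker, $b_i$ depends only on $z_j$. Its two values are unknown, but satisfy $b_i(1)-b_i(0)\ge1/L$.

Below, $C$ and all implied constants depend only on $d$ and $L$.

THEOREM 4. *Under these assumptions, for $\varepsilon,\delta\in(0,1/2)$, an algorithm uses*
$$m=\big\lceil\varepsilon^{-C}\exp(C\varepsilon^{-72}/G)\,\log(n/\delta)\big\rceil$$
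*independent cells and $O(m\,n^{C})$ arithmetic operations. With probability at least $1-\delta$, it estimates every $q_j$ and $b_i$ within $\varepsilon$ at every state, by a function of at most $d+1$ regulators.*

If every true arc changes a rate by more than $4\varepsilon$ at some state, thresholding the estimated changes at $2\varepsilon$ recovers the graph exactly. The algorithm, outlined in Figure 1, reweights cells to imitate an experiment in which a few regulators are held fixed.

> **1.** Estimate the two rates of each marker from half of the cells.
>
> **2.** For each set $J$ of at most $2d+1$ regulators and each $a\in\{0,1\}^J$, estimate the probes (8) and (9) from the other half.
>
> **3.** For each rate function, output a small parent set and a table that agree, within $\varepsilon/2$, with all probes whose set $J$ contains that parent set.

**Fig. 1.** Outline of the learning algorithm.

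### Holding regulators fixed

Fix $J$ and $a$ as in Figure 1, and put $I_j(t)=1[Z_j(t)\ne a_j]$.

LEMMA 1. *Let $T\ge2$, and let $C_0$ depend only on $d$ and $L$. For $j\in J$, let $w_j$ be continuous, with $0\le w_j(t)\le C_0T^2e^{t/L}$ for $t\le0$ and $w_j(t)\ge T|t|/C_0$ on $[-1,0]$. Put*
$$\mathcal E=\exp\Big(-\int_{-\infty}^0\sum_{j\in J}w_jI_j\,dt\Big).$$
*Then $\mathbb E\mathcal E\ge T^{-C}$. Under the law reweighted by $\mathcal E$, the probability that $Z_J(0)\ne a$ is $O(T^{-1/2})$.*

*Proof.* Generate the flips of each regulator from its own Poisson clock of rate $L$, accepting each ring with probability $q_j/L\ge L^{-2}$. From any state, the probability that $Z_J=a$ after a time $\tau\le1$ is then at least $\tau^{|J|}/C$.

With probability at least $T^{-C}$, therefore, $Z_J$ equals $a$ at time $-2L\log T$ and stays there until time 0. On this event $\mathcal E\ge1/C$. This proves the first claim.

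Let $x(t)$ and $y(t)$ be the expected weights accumulated up to time $t$ on the events $Z_J(t)=a$ and $Z_J(t)\ne a$. The weight drops by at most a constant factor in time $T^{-2}$. Taking $\tau=T^{-2}$ above shows that $\rho=y/x$ satisfies $\rho(-1)\le T^C$. With $B=|J|L$, on $[-1,0]$ we have
$$x'\ge-Bx,\qquad y'\le Bx-(T|t|/C_0)\,y.$$
Hence $\rho'\le B+(B-T|t|/C_0)\rho$, and
$$\rho(0)\le e^B\Big(T^Ce^{-T/(2C_0)}+B\int_0^1e^{-Tt^2/(2C_0)}dt\Big)=O(T^{-1/2}).\qquad∎$$

### Reading off the rates

We now prove Theorem 4. Suppose first that the marker rates are known. For a marker $i$ of $j\in J$, put
$$R_i=\frac{Y_i-b_i(a_j)/\lambda_i}{b_i(1-a_j)-b_i(a_j)}=\int_{-\infty}^0e^{\lambda_it}I_j(t)\,dt.$$
Choose $T_j\in\{T,T^2\}$. With $i$ and $i'$ denoting the markers of $j$, define
$$w_j(t)=T_j\frac{e^{\lambda_it}-e^{\lambda_{i'}t}}{\lambda_{i'}-\lambda_i},\qquad\ell_s(Y)=\sum_{j\in J}T_j\frac{e^{\lambda_is}R_i-e^{\lambda_{i'}s}R_{i'}}{\lambda_{i'}-\lambda_i}.$$
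These weights satisfy the hypotheses of Lemma 1, with $\mathcal E=e^{-\ell_0(Y)}$. Write $\mathbb E^*$ for the reweighted expectation. For any gene $g$, put
$$F(s)=\mathbb Ee^{-\ell_s(Y)},\qquad F_g(s)=\mathbb E\big[Y_ge^{-\ell_s(Y)}\big].$$

Let $\Psi(t,z)=\sum_{j\in J}w_j(t)1[z_j\ne a_j]$. By stationarity, $F(s)=\mathbb E\exp(-\int_{-\infty}^s\Psi(t,Z(t))\,dt)$. Each derivative in $s$ applies $\partial_s+Q-\Psi$ to the factor multiplying this exponential. Since $\Psi(0,\cdot)=0$, three applications to the constant 1 leave $-\Psi''-2Q\Psi'$ at $s=0$. Therefore
$$\frac{F'''(0)}{F(0)}=\sum_{j\in J}T_j\,\mathbb E^*\big[(\lambda_i+\lambda_{i'})I_j+2q_j(Z)(1-2I_j)\big],$$
with all variables taken at time 0. Set $T_j=T^2$ for one chosen $j\in J$, and use $T$ for the others. Lemma 1 gives the first probe:
$$\frac{F'''(0)}{2T^2F(0)}=\mathbb E^*q_j(Z)+O(T^{-1/2}).\tag{8}$$
Similarly, with all $T_j=T$, the equations $\dot Y_g=b_g(Z)-\lambda_gY_g$ and $\Psi(0,\cdot)=0$ give the second:
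$$\frac{F_g'(0)+\lambda_gF_g(0)}{F(0)}=\mathbb E^*b_g(Z).\tag{9}$$
If $J$ contains all the arguments of the probed function, Lemma 1 shows that the probe is within $O(T^{-1/2})$ of its value at $a$.

### Calibration and sampling

To estimate the rates of a marker $i$ of $j$, reweight by $e^{\pm T_*Y_i}$, where $T_*=T^{18}$. Up to a constant factor, this is the weight of Lemma 1 with parameter $T_*$, with $J=\{j\}$, and with $w_j(t)=T_*(b_i(1)-b_i(0))e^{\lambda_it}$. Here $a_j$ is 1 for the plus sign and 0 for the minus sign. Multiplying (1) by $\mathbf 1$ gives
$$\lambda_i\mathbb E^*Y_i=\mathbb E^*b_i(Z)=b_i(a_j)+O(T^{-9}).$$

The function $\ell_s$ and its first three derivatives at $s=0$ are $O(T^2)$, uniformly on $Y\in[0,L^2]^n$. For large $T$, errors of $O(T^{-9})$ in the marker rates change them by $O(T^{-7})$. They therefore change the weights by a factor $1+O(T^{-7})$, and each probe by $O(T^{-1})$.

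It remains to estimate the expectations from counts. For complex $\theta$, the statistic $\zeta(\theta)=\prod_i(1+\theta_i/G)^{X_i}$ satisfies
$$\mathbb E[\zeta\mid Y]=e^{\theta\cdot Y},\qquad\mathbb E\big[|\zeta|^2\mid Y\big]=|e^{\theta\cdot Y}|^2\exp\Big(\sum_i|\theta_i|^2Y_i/G\Big).$$
The probes use derivatives of order at most three, at $s=\sigma=0$, of $\mathbb E\exp(-\ell_s(Y)+\sigma Y_g)$. The exponent is affine in $O(1)$ coordinates of $Y$, with coefficients $O(T^2)$. Its real part is at most $C$ for complex $|s|\le T^{-2}$ and $|\sigma|\le1$. By Cauchy's integral formula, these derivatives have unbiased estimators with second moment at most $T^C\exp(CT^4/G)$. The denominators are at least $T^{-C}$, by Lemma 1.

The same argument applies to calibration, with $\exp(CT^{36}/G)$ in the bound. There we divide numerator and denominator by the constant factor noted above, which leaves their ratio unchanged.

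There are $O(n^C)$ expectations in all. Estimate each by a median of means. Then $T^C\exp(CT^{36}/G)\log(n/\delta)$ cells give all marker rates within $O(T^{-9})$ and all probes within $O(T^{-1})$, with probability at least $1-\delta$.

Take $T=C\varepsilon^{-2}$. Every estimated probe whose set $J$ contains the true parents is now within $\varepsilon/2$ of the true value. In Step 3, allow parent sets of size at most $d$ for $b_g$, and of size at most $d+1$, containing $j$, for $q_j$. Each set is tested by intersecting intervals for each table entry. The true set and table pass. For any set and table that pass, let $J$ be the union of that set with the true one. Then $|J|\le2d+1$, and the probes for $J$ show that the table is within $\varepsilon$ of the true function everywhere. This proves Theorem 4. ∎

## DISCUSSION

We have shown that the half-lives of regulatees can take the place of a time series. For non-resonant finite-state regulators, three half-lives per switch determine the path law, and this number is optimal.

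Our results lie between two lines of work. The first studies hidden promoter states through the counts of one gene (Peccoud and Ycart, 1995; Herbach, 2019; Lippitt *et al.*, 2021), or through second moments of co-regulated reporters (Joly-Smith *et al.*, 2021). It identifies small models, certain eigenvalues or correlation constraints. Theorem 1 identifies all multi-time statistics, with no bound on the number of hidden states. In form, it is related to the question of which inputs identify a bilinear control system (Sontag *et al.*, 2009). Here the decay rates fix the available inputs.

The second line starts from the fact that a stationary distribution does not in general determine the dynamics (Weinreb *et al.*, 2018). Positive results for diffusions use, for example, a known graph (Dettling *et al.*, 2023; Schwank and Drton, 2026; van Seeventer and Salehkaleybar, 2026). For linear drift, one can also use non-Gaussian noise (Recke and Hansen, 2026) or interventions (Salehkaleybar, 2026). In our model, the regulators are unobserved, their graph and logic are unknown, and nothing is perturbed.

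The results have clear limits. They concern single cells, and do not apply to the bulk arrays analysed by Pe'er *et al.* (2002). Theorem 1 places conditions on both of the models being compared. It recovers the path law, which may still be shared by different arrangements of silent states. The sample bound of Theorem 4 is logarithmic in $n$, but its dependence on accuracy is far from practical, and we report no experiments. Improving that dependence and dispensing with known markers are natural next steps.

## REFERENCES

Dettling,P., Homs,R., Améndola,C., Drton,M. and Hansen,N.R. (2023) Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.*, **44**.

Herbach,U. (2019) Stochastic gene expression with a multistate promoter: breaking down exact distributions. *SIAM J. Appl. Math.*, **79**, 1007–1029.

Joly-Smith,E., Wang,Z.J. and Hilfinger,A. (2021) Inferring gene regulation dynamics from static snapshots of gene expression variability. arXiv:2109.00392.

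Lippitt,W., Sethuraman,S. and Tang,X. (2021) Stationarity and inference in multistate promoter models of stochastic gene expression via stick-breaking measures. arXiv:2108.10896.

Peccoud,J. and Ycart,B. (1995) Markovian modeling of gene-product synthesis. *Theor. Popul. Biol.*, **48**, 222–234.

Pe'er,D., Regev,A. and Tanay,A. (2002) Minreg: inferring an active regulator set. *Bioinformatics*, **18** (Suppl. 1), S258–S267.

Recke,C.O. and Hansen,N.R. (2026) Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142.

Salehkaleybar,S. (2026) One intervention per component is enough: towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955.

Schwank,R. and Drton,M. (2026) Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.

Sontag,E.D., Wang,Y. and Megretski,A. (2009) Input classes for identifiability of bilinear systems. *IEEE Trans. Automat. Control*, **54**, 195–207.

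van der Put,M. and Singer,M.F. (2003) *Galois Theory of Linear Differential Equations*. Springer, Berlin.

van Seeventer,G. and Salehkaleybar,S. (2026) Sign identifiability of causal effects in stationary stochastic dynamical systems. arXiv:2603.08311.

Weinreb,C., Wolock,S., Tusi,B.K., Socolovsky,M. and Klein,A.M. (2018) Fundamental limits on dynamic inference from single-cell snapshots. *PNAS*, **115**, E2467–E2476.
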